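# ON STRONG HELLINGER CONSISTENCY OF AVERAGED DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study weighted averages, over sample sizes, of permutation-symmetric density estimators computed along one i.i.d. sequence. We find an explicit condition on the weights that is necessary and sufficient for every such average that is Hellinger consistent in probability to be so almost surely. Logarithmic weights satisfy the condition and equal weights do not. For cumulative averages whose weights satisfy it, almost sure consistency is equivalent to asymptotic unbiasedness together with a Lindeberg-type condition. The same condition on the weights characterizes the almost sure central limit theorem. Two maximum likelihood examples are given.

*AMS subject classifications.* Primary 62G07; Secondary 62F12, 60F15.

*Keywords.* Almost sure limit theorem, density estimation, Hellinger consistency, maximum likelihood, symmetric statistic.

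## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent with common density $f_0$ with respect to a $\sigma$-finite measure $\mu$. For $k\ge1$, let $f_k(x)=f_k(x;X_1,\ldots,X_k)$ be a density estimator, meaning a jointly measurable real function that is a probability density in $x$. Write

$$A(f,g)=\int\sqrt{fg}\,d\mu,\qquad h(f,g)=\tfrac12H^2(f,g)=1-A(f,g),$$

so that $H$ is the Hellinger distance. An estimator is *strongly consistent* if its distance to $f_0$ tends to zero almost surely (*a.s.*), and *weakly consistent* if this happens in probability. Our aim is to determine when an average of the $f_k$ is strongly consistent.

Van de Geer (1993) proved strong consistency of maximum likelihood estimators under entropy conditions. Nicoleris and Walker (2003) avoided such conditions by averaging. Up to an immaterial shift of index, their Theorem 1 says that $\bar f^n=n^{-1}\sum_{k\le n}f_k$ is strongly consistent if

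$$\frac1n\sum_{k=1}^nR_k\to1\quad a.s.,\qquad R_k=\sqrt{\frac{f_k(X_{k+1})}{f_0(X_{k+1})}}. \tag{1.1}$$

They also show that (1.1) is equivalent to $n^{-1}\sum_{k\le n}h(f_k,f_0)\to0$ *a.s.* The hypothesis is thus already an almost sure convergence statement, and it requires most of the $f_k$ to be accurate before they are averaged.

Such averages also appear in Barron (1987), Yang (2000) and Walker (2003). Recent high-probability bounds are due to van der Hoeven *et al.* (2023), who start from regret bounds, and Compton *et al.* (2026), who treat finite dictionaries and their mixtures. Closer in form to our result is the equivalence of weak and strong consistency for kernel estimators (Devroye, 1983). That equivalence can be proved from the small influence of each observation (Devroye, 1991), a property that general estimators lack.

We assume only that each $f_k$ is *symmetric*, that is, unchanged by permutations of $X_1,\ldots,X_k$. This covers Bayes predictive densities and maximum likelihood estimators with a symmetric rule for ties. Take numbers $d_k\ge0$ with partial sums $D_n$, where $D_0=0$, and non-decreasing integers $0\le m_n<n$ with $D_n>D_{m_n}$. The average we study is

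$$f^n=\sum_kw_{nk}f_k,\qquad w_{nk}=\frac{d_k\,\mathbf 1\{m_n<k\le n\}}{D_n-D_{m_n}}. \tag{1.2}$$

We always assume that $w_{nk}\to0$ for each fixed $k$. The array is called a *scheme*, and a *cumulative* scheme if $m_n\equiv0$.

Call $I_j=\{2^j,\ldots,2^{j+1}-1\}$, $j\ge0$, a *block*. For a probability vector $w$ and $0<\varepsilon<1$, let $N(w,\varepsilon)$ be the least number of blocks with total $w$-mass at least $\varepsilon$. Put $w_n=(w_{nk})_k$, $N_n(\varepsilon)=N(w_n,\varepsilon)$ and $\ell_n=\frac12\sum_k|w_{nk}-w_{n-1,k}|$. For a cumulative scheme, $\ell_n=d_n/D_n$. The condition on the weights is

$$\sum_{n\ge2}\ell_n\exp\{-N_n(\varepsilon)\}<\infty\quad\text{for every }\varepsilon\in(0,1). \tag{W}$$

We prove that, for non-degenerate observations, (W) is necessary and sufficient for

$$\limsup_nh(f^n,f_0)=\limsup_nE\,h(f^n,f_0)\quad a.s.$$

to hold for all symmetric estimators. For cumulative schemes satisfying (W), we then replace (1.1) by deterministic conditions that are necessary and sufficient for strong consistency. On the scale

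$$D_n=\exp\left\{\frac{\log n}{(\log\log n)^\alpha}\right\}\quad(n\text{ large}),\qquad\alpha\ge0, \tag{1.3}$$

where $\alpha=0$ corresponds to equal weights, (W) holds exactly when $\alpha>1$. For those $\alpha$ and symmetric estimators, it is enough that (1.1) hold in probability. For $\alpha\le1$ it is not enough, even for maximum likelihood, so a change of weights cannot be avoided.

The idea of obtaining almost sure limits by logarithmic averaging comes from the almost sure central limit theorem (Brosamler, 1988; Schatte, 1988). Berkes and Csáki (2001) extended it to statistics that depend little on an initial segment of the data. Hörmann (2007) showed, under regularity conditions on the weights, that methods close to equal weighting can be used for normalized sums. As a by-product we obtain an exact criterion for that problem.

Section 2 proves the main results, Section 3 develops their consequences, and Section 4 contains the examples.

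## 2. THE RESULTS

Five lemmas precede the theorems. We use the standard inequalities

$$H^2(f,g)\le\|f-g\|_1\le2H(f,g),\qquad|A(u,g)-A(v,g)|\le\|u-v\|_1^{1/2}, \tag{2.1}$$

valid for densities $f,g$ and integrable $u,v\ge0$.

Let $\mathcal F_b=\sigma(X_1,\ldots,X_b)$. For $a\le b$, a random variable has *type* $[a,b]$ if it is a function of $X_1,\ldots,X_b$ that is invariant under permutations of $X_1,\ldots,X_a$. Any function of symmetric statistics with sample sizes in $[a,b]$ has this type. Part (i) below goes back to Hoeffding (1948); see also Dembo *et al.* (2001).

**LEMMA 1.** *Let all the variables below be square integrable.*

*(i) If $V$ has type $[a,c]$ and $b\le a$, then $E(V|\mathcal F_b)$ has type $[b,b]$ and variance at most $(b/a)\operatorname{Var}V$.*

*(ii) If $U_r$ has type $[a_r,b_r]$, with $b_r/a_s\le2^{-(s-r-1)}$ for $r<s$, then $\operatorname{Var}\sum_{r\le n}U_r\le8\sum_{r\le n}\operatorname{Var}U_r$.*

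*(iii) If the $U_r$ in (ii) are indicators of events whose probabilities have infinite sum, then infinitely many of these events occur a.s.*

PROOF. The symmetry in (i) follows by integrating out $X_{b+1},\ldots,X_c$. The Hoeffding decomposition of the symmetric statistic $E(V|\mathcal F_a)$ gives numbers $\sigma_i^2\ge0$ such that

$$\operatorname{Var}E(V|\mathcal F_b)=\sum_{i=1}^b\binom bi\sigma_i^2\quad\text{for all }b\le a.$$

Since $\binom bi\le(b/a)\binom ai$ for $i\ge1$, (i) follows.

Conditioning on $\mathcal F_{b_r}$ now gives, for $r<s$,

$$2|\operatorname{Cov}(U_r,U_s)|\le2^{-(s-r-1)/2}(\operatorname{Var}U_r+\operatorname{Var}U_s).$$

This proves (ii), because $1+2\sum_{i\ge0}2^{-i/2}<8$. In (iii), Chebyshev's inequality shows that the ratio of $\sum_{r\le n}U_r$ to its mean tends to one in probability. The sums are non-decreasing, so they tend to infinity *a.s.* □

The upper bound in the next lemma uses the operator method for Markov chains of León and Perron (2004) and Fan *et al.* (2021).

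**LEMMA 2.** *Let $0<\rho\le1/2$. Suppose that $\varphi_1,\ldots,\varphi_J$ take values in $[0,1]$, that $\varphi_j$ has type $[a_j,b_j]$, and that $b_j\le\rho^2a_{j+1}$ for $j<J$. Then*

$$\prod_jE\varphi_j-4\rho\;\le\;E\prod_j\varphi_j\;\le\;\prod_j\{\rho+(1-\rho)E\varphi_j\}.$$

PROOF. Put $u_{J+1}=1$ and define backwards $v_j=E(u_{j+1}|\mathcal F_{b_j})$ and $u_j=\varphi_jv_j$. These variables lie in $[0,1]$, and $Eu_1=E\prod_j\varphi_j$. By Lemma 1(i) and induction, $u_j$ has type $[a_j,b_j]$ and

$$Ev_j=Eu_{j+1},\qquad\operatorname{Var}v_j\le\rho^2\operatorname{Var}u_{j+1}. \tag{2.2}$$

For the upper bound, define $Qz=\rho z+(1-\rho)Ez$ on $L^2(P)$. Then

$$\|Q^{\pm1/2}z\|^2=(Ez)^2+\rho^{\pm1}\operatorname{Var}z,$$

so (2.2) gives $\|Q^{-1/2}v_j\|\le\|Q^{1/2}u_{j+1}\|$. Let $T_jz=Q^{1/2}(\sqrt{\varphi_j}\,z)$ and $\kappa_j=\rho+(1-\rho)E\varphi_j$. By the Cauchy–Schwarz inequality,

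$$\|T_jz\|^2=\rho E(\varphi_jz^2)+(1-\rho)\{E(\sqrt{\varphi_j}\,z)\}^2\le\kappa_j\|z\|^2.$$

As $Q^{1/2}u_j=T_jT_j^*Q^{-1/2}v_j$, we obtain $\|Q^{1/2}u_j\|\le\kappa_j\|Q^{1/2}u_{j+1}\|$. Hence $Eu_1\le\|Q^{1/2}u_1\|\le\prod_j\kappa_j$.

For the lower bound, put $p_j=1-E\varphi_j$, with $p_j=0$ for $j>J$, and let $s_j$ be the standard deviation of $u_j$. Since $\operatorname{Var}\varphi_j\le p_j$, the decomposition $u_j=\varphi_jEv_j+\varphi_j(v_j-Ev_j)$ and (2.2) yield

$$s_j\le\sqrt{p_j}+\rho s_{j+1},\qquad Eu_j\ge(1-p_j)Eu_{j+1}-\rho\sqrt{p_j}\,s_{j+1}.$$

Iterate the first inequality. Multiply the second by $\pi_j=\prod_{i<j}(1-p_i)$ and sum over $j$. This gives

$$\pi_{J+1}-Eu_1\le\sum_{r\ge1}\rho^r\sum_{j\le J}\pi_j\sqrt{p_jp_{j+r}}.$$

By telescoping, $\sum_j\pi_jp_j\le1$ and

$$\sum_j\pi_jp_{j+r}\le\sum_j\pi_{j+r}p_{j+r}+\sum_j(\pi_j-\pi_{j+r})\le1+r.$$

Using $2\sqrt{p_jp_{j+r}}\le p_j+p_{j+r}$, we conclude that $\pi_{J+1}-Eu_1\le\sum_{r\ge1}\rho^r(1+r/2)\le4\rho$. □

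The next inequality is the central step. The Hellinger loss of an average is not a sum over sample sizes, so Hoeffding inequalities for Markov chains do not apply to it directly. We use the Laplace representation of the square root to reduce it to products.

**LEMMA 3.** *Let the $f_k$ be symmetric, let $w$ be a finitely supported probability vector, and put $f^w=\sum_kw_kf_k$. For every fixed density $g$ and $0<\eta\le1/10$,*

$$P\{h(f^w,g)>E\,h(f^w,g)+10\eta\}\le\exp\{1-N(w,\eta^8)\}.$$

PROOF. Write $N=N(w,\eta^8)$. We may assume $N\ge2$.

*Step 1: creating gaps.* Delete the $N-1$ heaviest blocks. Their total mass is less than $\eta^8$, so each remaining block has mass at most $\eta^8/(N-1)$. Put

$$t=\lceil4\log_2(1/\eta)\rceil\le4/\eta,\qquad q=\lceil\eta^{-2}\rceil\le2/\eta^2.$$

Among the stretches $[2^{ti},2^{t(i+1)})$, $i\ge0$, those with $i$ in some residue class modulo $q$ have total mass at most $\eta^2$. Delete these as well. The deleted stretches split the positive integers into runs of at most $qt$ blocks each.

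Let $F_j$ be the sum of the undeleted terms $w_kf_k$ in the $j$th run, and put $F=\sum_jF_j$. Only finitely many runs matter. For each $x$, the variables $F_j(x)$ have the types required by Lemma 2 with $\rho=\eta^2$, because $2^{-t}\le\eta^4$. The masses $\omega_j=\int F_j\,d\mu$ are non-random, and

$$\sum_j\omega_j^2\le\max_j\omega_j\le\frac{8\eta^5}{N-1},\qquad0\le A(f^w,g)-A(F,g)\le2\eta, \tag{2.3}$$

where the last bound uses (2.1).

*Step 2: a Laplace representation.* For $s\ge0$,

$$\sqrt s=\int_0^\infty(1-e^{-\theta s})\frac{d\theta}{2\sqrt\pi\,\theta^{3/2}}.$$

Let $\Lambda$ be the restriction of this integrating measure to $[\eta^2,\eta^{-2}]$. The omitted part of the integral is at most $\eta(s+1)$. Both the total mass $M$ of $\Lambda$ and $\int\theta\,\Lambda(d\theta)$ are at most $1/\eta$. Define

$$G(u)=\int_{g>0}\int\exp\{-\theta u(x)/g(x)\}\,\Lambda(d\theta)\,g(x)\,\mu(dx).$$

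For $u,v\ge0$ with $\int u\,d\mu\le1$, it follows that

$$0\le A(u,g)-\{M-G(u)\}\le2\eta,\qquad0\le G(u)-G(u+v)\le\frac1\eta\int v\,d\mu. \tag{2.4}$$

*Step 3: comparison with independent summands.* Let $F_j'$ be copies of the $F_j$ computed from independent data sequences. Independently of these, take independent $\zeta_j\in\{0,1\}$ with $P(\zeta_j=0)=\rho$. Put $F'=\sum_jF_j'$ and $F''=\sum_j\zeta_jF_j'$.

For an integer $m\ge1$, $G(F)^m$ is an integral over $(\theta_i,x_i)_{i\le m}$, against a fixed positive measure, of $\prod_j\varphi_j$, where

$$\varphi_j=\exp\left\{-\sum_{i=1}^m\theta_iF_j(x_i)/g(x_i)\right\}.$$

The corresponding integrand for $G(F'')^m$ has expectation $\prod_j\{\rho+(1-\rho)E\varphi_j\}$. Lemma 2 therefore gives $E\{G(F)^m\}\le E\{G(F'')^m\}$ for all $m$, and hence

$$Ee^{\lambda G(F)}\le Ee^{\lambda G(F'')}\quad\text{for all }\lambda>0. \tag{2.5}$$

By (2.4) and the lower bound in Lemma 2, applied with $m=1$,

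$$EG(F'')\le EG(F')+\rho/\eta\le EG(F)+4\rho M+\rho/\eta\le EG(F)+5\eta. \tag{2.6}$$

*Step 4: concentration.* The bounded differences inequality (McDiarmid, 1989), in exponential form, says the following. If a function $Z$ of independent variables changes by at most $c_j$ when the $j$th variable is changed, then $Ee^{\lambda(Z-EZ)}\le\exp(\lambda^2\sum_jc_j^2/8)$. By (2.4), it applies to $G(F'')$, as a function of the pairs $(\zeta_j,F'_j)$, with $c_j=\omega_j/\eta$. Combining it with (2.5), (2.6) and Markov's inequality, and optimizing over $\lambda$, gives

$$P\{G(F)>EG(F)+6\eta\}\le\exp\left(-\frac{2\eta^4}{\sum_j\omega_j^2}\right)\le\exp\left(-\frac{N-1}{4\eta}\right)\le e^{1-N}.$$

Outside this event, (2.3) and (2.4) give

$$A(f^w,g)\ge M-G(F)\ge M-EG(F)-6\eta\ge EA(f^w,g)-10\eta.\qquad\square$$

The next lemma concerns only the weights. Let $\beta_n=\max_jw_n(I_j)$ be the largest block mass.

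**LEMMA 4.** *(i) Suppose $c_n\ge0$, $\sum_n\ell_nc_n<\infty$ and $\gamma>0$. There is a non-decreasing sequence $n_r\to\infty$ such that $\sum_rc_{n_r}<\infty$ and $\|w_n-w_{n_r}\|_1\le4\gamma$ for $n_r\le n<n_{r+1}$. In particular, (W) implies $\beta_n\to0$.*

*(ii) If (W) fails, there are $\varepsilon>0$, integers $n_r\uparrow\infty$ and finite non-empty sets $B_r$ of block indices such that*

$$\max B_r<\min B_{r+1},\qquad\sum_{j\in B_r}w_{n_r}(I_j)\ge\varepsilon,\qquad\sum_re^{-|B_r|}=\infty.$$

*If $\beta_n\not\to0$, the $B_r$ can be taken to be singletons.*

PROOF. Put $L_n=\sum_{i=2}^n\ell_i$. Then $L_n\to\infty$, since otherwise $w_n$ would converge in $\ell^1$ to a probability vector with all coordinates zero.

(i) Let $n(s)=\min\{n:L_n\ge s\}$ for $s>0$, so that $\int_0^\infty c_{n(s)}\,ds=\sum_n\ell_nc_n$. Choose $s_r\in(r\gamma,(r+1)\gamma]$ at which $c_{n(s)}$ does not exceed its average over this interval, and put $n_r=n(s_r)$. Then $\sum_rc_{n_r}<\infty$. For $n_r\le n<n_{r+1}$ we have $L_n-L_{n_r}\le2\gamma$, which gives the distance bound.

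Under (W), take $c_n=e^{-N_n(\gamma)}$ with $\gamma<1$. Then $N_{n_r}(\gamma)\ge2$ eventually, so $\beta_{n_r}<\gamma$ eventually. Thus $\limsup_n\beta_n\le5\gamma$, and $\gamma$ is arbitrary.

(ii) If $\beta_n\not\to0$, then for some $\varepsilon>0$ infinitely many rows have a block of mass at least $\varepsilon$. The mass of each fixed block tends to zero, so a subsequence gives the required singletons.

Suppose now that $\beta_n\to0$. Choose $\varepsilon<1/2$ with $\sum_n\ell_ne^{-N_n(2\varepsilon)}=\infty$, and put $C=8/\varepsilon$. Each group $\{n\ge2:iC\le L_n<(i+1)C\}$ is finite and non-empty, and its $\ell_n$ sum to at most $C+1$. Select a minimizer of $N_n(2\varepsilon)$ from each group. Keeping either the even or the odd groups, we obtain $n_r$ with

$$L_{n_{r+1}}-L_{n_r}\ge C,\qquad\sum_re^{-N_{n_r}(2\varepsilon)}=\infty.$$

Let $J_n=(D_{m_n},D_n]$, with length $|J_n|$. A uniform point of $J_n$ falls in $(D_{k-1},D_k]$ with probability $w_{nk}$. Comparing the uniform laws on $J_n$ and $J_{n-1}$ gives

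$$\ell_n\le\frac{(D_n-D_{n-1})+(D_{m_n}-D_{m_{n-1}})}{\max(|J_n|,|J_{n-1}|)}. \tag{2.7}$$

Suppose $J_{n_r}$ and $J_{n_{r+1}}$ overlap in an interval of length $O>0$. All intermediate $J_n$ contain the overlap, so summing (2.7) gives $C\le(|J_{n_r}|+|J_{n_{r+1}}|)/O$. Thus $O$ is at most a fraction $\varepsilon/4$ of the longer interval. Let $J_r^\circ$ be $J_{n_r}$ with a fraction $\varepsilon/4$ removed from each end. Whether or not there is an overlap, $J_r^\circ$ lies entirely to the left of $J_{r+1}^\circ$.

Take $N_{n_r}(2\varepsilon)$ blocks with total $w_{n_r}$-mass at least $2\varepsilon$. By minimality, each has positive mass. Let $B_r$ consist of the indices $j$ among these for which $(D_{2^j-1},D_{2^{j+1}-1}]\subset J_r^\circ$. The mass lost is at most $\varepsilon/2+2\beta_{n_r}$, which is at most $\varepsilon$ for large $r$. The sets $B_r$ inherit the ordering of the $J_r^\circ$, and $|B_r|\le N_{n_r}(2\varepsilon)$. Discarding finitely many $r$ proves the claim. □

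**LEMMA 5.** *Let $S_k=\sum_{i\le k}y(X_i)$, where $y(X_1)$ has mean zero and variance one, and let $\Phi$ be the standard normal distribution function. If (W) fails, there is a number $x$ such that*

$$\limsup_n\sum_kw_{nk}\mathbf 1\{S_k>x\sqrt k\}>1-\Phi(x)\quad a.s.$$

*If $\beta_n\not\to0$, there is a sequence $x_k\to\infty$ such that $\limsup_n\sum_kw_{nk}\mathbf 1\{S_k>x_k\sqrt k\}>0$ a.s.*

PROOF. Take $\varepsilon,n_r,B_r$ from Lemma 4(ii). Let $E_j(x)$ be the event that $S_k>x\sqrt k$ for all $k\in I_j$. For $x>0$ and a Wiener process $\mathcal W$, Donsker's theorem gives

$$\liminf_jP\{E_j(x)\}\ge P(\mathcal W_t>x\sqrt t\text{ on }[1,2])\ge\{1-\Phi(2x+1)\}\,P\Big(\min_{[0,1]}\mathcal W>-1\Big). \tag{2.8}$$

Choose an integer $x$ so large that, with $s=3x^2$, the right side exceeds $e^{-s}$ and $\varepsilon/s>1-\Phi(x)$.

Let $B_r'$ consist of the $\lceil|B_r|/s\rceil$ members of $B_r$ that are heaviest under $w_{n_r}$. Their mass is at least $\varepsilon/s$. Increasing events in independent real variables are positively correlated (Harris, 1960), so for large $r$,

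$$P\Big\{\bigcap_{j\in B_r'}E_j(x)\Big\}\ge e^{-s|B_r'|}\ge e^{-s}e^{-|B_r|}.$$

These probabilities have infinite sum. The indicator of the $r$th intersection has type $[2^{\min B_r},2^{\max B_r+1}]$, so Lemma 1(iii) applies. Infinitely many of the intersections therefore occur, which proves the first assertion.

For the second, take $B_r=\{j_r\}$. By (2.8), $\sum_rP\{E_{j_r}(x)\}=\infty$ for every fixed $x>0$. We can therefore choose $x_k$, constant on blocks and tending to infinity slowly enough, that the series still diverges. Apply Lemma 1(iii) again. □

We can now state the main theorem.

**THEOREM 1.** *Assume that some measurable set has probability strictly between zero and one under $f_0$. For a scheme (1.2), the following are equivalent.*

*(a) Condition (W) holds.*

*(b) For every sequence of symmetric density estimators,*

$$\limsup_nh(f^n,f_0)=\limsup_nE\,h(f^n,f_0)\quad a.s.$$

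*(c) For every sequence of symmetric density estimators, weak consistency of $f^n$ implies strong consistency of $f^n$.*

*The assumption on $f_0$ is needed only for (c) ⇒ (a).*

PROOF. Assume (a), and put $\Delta_n=h(f^n,f_0)-Eh(f^n,f_0)$. Fix $0<\eta\le1/10$ and apply Lemma 4(i) with $c_n=e^{-N_n(\eta^8)}$ and $\gamma=\eta^2/4$. Lemma 3 and the Borel–Cantelli lemma give $\limsup_r\Delta_{n_r}\le10\eta$ *a.s.* For $n_r\le n<n_{r+1}$ we have $\|f^n-f^{n_r}\|_1\le\eta^2$, so $|\Delta_n-\Delta_{n_r}|\le2\eta$ by (2.1). Letting $\eta\downarrow0$ along a sequence gives the first part of

$$\limsup_n\Delta_n\le0\quad a.s.,\qquad E|\Delta_n|=2E\Delta_n^+\to0. \tag{2.9}$$

The second part follows by bounded convergence.

The first part of (2.9) gives "$\le$" in (b). For the reverse inequality, take a subsequence along which $Eh(f^n,f_0)$ tends to its upper limit, and then a further subsequence along which $\Delta_n\to0$ *a.s.* This proves (b). Since $h$ is bounded, (b) implies (c).

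Finally, suppose (W) fails. Let $y$ be a centred and scaled indicator with mean zero and variance one under $f_0$, and put $z=y/\sup|y|$. With the thresholds of Lemma 5, define $U_k=\mathbf 1\{S_k>x\sqrt k\}$ if $\beta_n\to0$, and $U_k=\mathbf 1\{S_k>x_k\sqrt k\}$ otherwise. Then

$$f_k=f_0\{1+(U_k-EU_k)z\}$$

is a symmetric density estimator. With $Z_n=\sum_kw_{nk}U_k$,

$$\|f^n-f_0\|_1=|Z_n-EZ_n|\int|z|f_0\,d\mu.$$

In the first case, $EZ_n\to1-\Phi(x)$, and Lemma 1(ii) applied to the block sums gives $\operatorname{Var}Z_n\le8\beta_n\to0$. In the second case, $EZ_n\to0$. In both cases $f^n$ is weakly consistent, while Lemma 5 gives $\limsup_n\|f^n-f_0\|_1>0$ *a.s.* So (c) fails. □

The second theorem makes the consistency criterion explicit. Write $F_{nj}=\sum_{k\in I_j}w_{nk}f_k$.

**THEOREM 2.** *Let the $f_k$ be symmetric and let (W) hold. Then $f^n$ is strongly consistent if*

$$\|Ef^n-f_0\|_1\to0 \tag{U}$$

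*and*

$$\sum_jE\int(F_{nj}-\tau f_0)_+\,d\mu\to0\quad\text{for every }\tau>0. \tag{L}$$

*If the scheme is cumulative, (U) and (L) are also necessary, even for weak consistency.*

PROOF. Put $U_j(x)=\min\{F_{nj}(x),\tau f_0(x)\}$. By Lemma 1(ii),

$$\operatorname{Var}\sum_jU_j(x)\le8\sum_jEU_j^2(x)\le8\tau f_0(x)\,Ef^n(x).$$

Taking square roots, integrating and using the Cauchy–Schwarz inequality gives

$$E\|f^n-Ef^n\|_1\le\sqrt{8\tau}+2\sum_jE\int(F_{nj}-\tau f_0)_+\,d\mu. \tag{2.10}$$

Thus (U) and (L) imply weak consistency, and Theorem 1 gives strong consistency.

Conversely, let the scheme be cumulative and $f^n$ weakly consistent, so that $e_n=E\|f^n-f_0\|_1\to0$. Jensen's inequality gives (U). Fix $\tau>0$. For large $n$ we have $\beta_n\le\tau/2$, so the blocks meeting $\{1,\ldots,n\}$ can be divided into at most $2/\tau+1$ consecutive groups, each of mass at most $\tau$.

Consider a group covering the sizes $a<k\le b$, where $b\le n$. Its contribution to $f^n$ is $V=(D_bf^b-D_af^a)/D_n$, with mass $v=(D_b-D_a)/D_n\le\tau$; terms multiplied by $D_0$ are read as zero. Summing over the blocks of the group,

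$$\sum_j(F_{nj}-\tau f_0)_+\le(V-\tau f_0)_+\le|V-vf_0|.$$

Also $E\|V-vf_0\|_1\le(D_be_b+D_ae_a)/D_n$. The sum in (L) is therefore at most

$$2(2/\tau+1)\max_{k\le n}D_ke_k/D_n,$$

which tends to zero because $e_k\to0$ and $D_n\to\infty$. □

Since $\beta_n\to0$, condition (L) holds whenever $f_k\le Kf_0$ for a constant $K$. In that case $\|Ef_k-f_0\|_1\to0$ is enough, and no individual $f_k$ need be close to $f_0$.

Symmetry cannot be dropped from Theorem 1, whatever the scheme. To see this, let $f_0$ be uniform on $[0,1]$, and choose $n_r\uparrow\infty$ and disjoint finite sets $K_r$ with $w_{n_r}(K_r)\ge1/2$. Take independent events $E_r\in\sigma(X_1)$ with probabilities $1/r$. Let $f_k$ equal a fixed density $g\ne f_0$ when $k\in K_r$ and $E_r$ occurs, and let $f_k=f_0$ otherwise. Then $f^n$ is weakly consistent, but it is not strongly consistent because infinitely many $E_r$ occur.

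## 3. CONSEQUENCES OF THE MAIN RESULTS

### *3.1. The Nicoleris–Walker condition in probability*

Here the $f_k$ need not be symmetric. Let $\tilde f_k$ be the average of $f_k$ over the $k!$ orderings of its sample, so that $\tilde f_k=f_k$ in the symmetric case. Averaging over orderings is also used by Nicoleris and Walker (2003, Section 3.4).

**COROLLARY 1.** *Take a cumulative scheme with non-increasing $d_k$ that satisfies (W). If $n^{-1}\sum_{k\le n}R_k\to1$ in probability, then $\sum_kw_{nk}\tilde f_k$ is strongly consistent.*

PROOF. Put $a_k=Eh(f_k,f_0)$. We have $ER_k=1-a_k$ and $ER_k^2\le1$. By uniform integrability, the Cesàro means $\bar a_n$ of the $a_k$ tend to zero. Summation by parts gives

$$\sum_kw_{nk}a_k=\frac{nd_n}{D_n}\bar a_n+\sum_{k<n}\frac{k(d_k-d_{k+1})}{D_n}\bar a_k. \tag{3.1}$$

The coefficients on the right are non-negative, sum to one, and tend to zero for each fixed $k$. Hence the left side tends to zero. By convexity of $h(\cdot,f_0)$, it bounds $Eh(\sum_kw_{nk}\tilde f_k,f_0)$. Theorem 1 now applies. □

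Identity (3.1) also holds with $f_k$ and $\bar f^k$ in place of $a_k$ and $\bar a_k$. So, for these schemes, $f^n$ is strongly consistent whenever $\bar f^n$ is, with or without symmetry. The change of weights loses none of the cases covered by (1.1).

### *3.2. Choice of weights*

**PROPOSITION 1.** *For a cumulative scheme and large $k$, put $\lambda_k=kd_k\log\log D_k/D_k$. If $\lambda_k\to0$, then (W) holds. If $\liminf_k\lambda_k>0$, then (W) fails.*

PROOF. Suppose $\lambda_k\to0$. Given $\gamma>0$, choose $k_0$ with $D_{k_0}\ge16$ and $\lambda_k\le\gamma$ for $k>k_0$. The function $u/\log\log u$ increases for $u\ge16$, and $\sum_{k\in I_j}1/k\le1$. Hence

$$\beta_n\le D_{k_0}/D_n+\gamma/\log\log D_n\quad(n>k_0).$$

It follows that $\beta_n\log\log D_n\to0$, so $N_n(\varepsilon)\ge\varepsilon/\beta_n\ge2\log\log D_n$ eventually. The series $\sum d_n/(D_n\log^2D_n)$, taken over large $n$, converges by integral comparison. This proves (W).

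Now suppose that $\lambda_k\ge c>0$ for $k>k_0$, where $D_{k_0}\ge16$. If $\ell_n>1/2$ infinitely often, then $N_n(1/2)=1$ for those $n$ and (W) fails. So assume that $\ell_n\le1/2$ eventually. For $n\in I_j$, put $t=\lceil\log\log D_n\rceil$ and $a=2^{j-t}-1$. If $a\ge k_0$, then

$$\frac{D_a}{D_n}\le\exp\Big(-\sum_{a<k\le n}\frac{d_k}{D_k}\Big)\le\exp\Big(-\frac ct\sum_{a<k\le n}\frac1k\Big)\le2^{-c}.$$

If $a<k_0$, the sizes $k\le a$ have mass at most $D_{k_0}/D_n$, which tends to zero. In either case, $N_n(1-2^{-c})\le t+1\le\log\log D_n+2$ for large $n$. The terms in (W) are then at least

$$\frac{e^{-2}\ell_n}{\log D_n}\ge\frac{\log D_n-\log D_{n-1}}{2e^2\log D_n}.$$

Their sum diverges by the Abel–Dini theorem. □

Logarithmic weights $d_k=1/k$ therefore satisfy (W). For (1.3), the weights can be taken non-increasing and $\lambda_k\sim(\log\log k)^{1-\alpha}$. Thus (W) holds if and only if $\alpha>1$.

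These cumulative schemes give appreciable weight to small samples, which a moving window avoids. Let $d_k=1/k$ and suppose that $(D_n-D_{m_n})/\log\log n\to\infty$. Then $\beta_n\le1/(D_n-D_{m_n})$, so $e^{-N_n(\varepsilon)}\le(\log n)^{-3}$ eventually. By (2.7), $\sum_{n\in I_j}\ell_n=O(j)$, and (W) follows.

One such choice is $m_n=\lfloor n\exp\{-(\log\log n)^2\}\rfloor$ for large $n$. With it, a risk bound $Eh(f_k,f_0)=O(k^{-a})$, $a>0$, gives $Eh(f^n,f_0)\le n^{-a+o(1)}$ by convexity.

### *3.3. Equal weights*

The original average $\bar f^n$ does not satisfy (W), but it has an exact criterion of its own.

**PROPOSITION 2.** *For symmetric estimators, $\bar f^n$ is strongly consistent if and only if*

$$\sum_n\frac1nP(\|\bar f^n-f_0\|_1>\varepsilon)<\infty\quad\text{for every }\varepsilon\in(0,1).$$

PROOF. Here $\ell_n=1/n$. If the series converges, apply Lemma 4(i) with $c_n=P(\|\bar f^n-f_0\|_1>\varepsilon)$ and $\gamma=\varepsilon$. The Borel–Cantelli lemma gives $\limsup_n\|\bar f^n-f_0\|_1\le5\varepsilon$ *a.s.*

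If the series diverges for some $\varepsilon$, take an integer $q\ge8/\varepsilon$ and select a maximizer of $c_n$ from each interval $[q^i,q^{i+1})$. Keeping either the even or the odd $i$ gives $n_r$ with $\sum_rc_{n_r}=\infty$ and $n_s\ge q^{2(s-r)-1}n_r$ for $s>r$. The variable

$$V_r=\Big\|\frac1{n_r}\sum_{n_r/q<k\le n_r}(f_k-f_0)\Big\|_1$$

has type $[\lfloor n_r/q\rfloor+1,n_r]$ and differs from $\|\bar f^{n_r}-f_0\|_1$ by at most $\varepsilon/4$. By Lemma 1(iii), $V_r>3\varepsilon/4$ infinitely often *a.s.* So $\bar f^n$ is not strongly consistent. □

### *3.4. Robustness*

Theorem 1(b) does not require a correct model. Suppose that the $f_k$ are symmetric, that the scheme is as in Corollary 1, and that

$$\frac1n\sum_{k\le n}\log\frac{f_k(X_{k+1})}{f_0(X_{k+1})}\to-\delta\quad\text{in probability}.$$

The arithmetic–geometric mean inequality and Fatou's lemma give $\liminf_nn^{-1}\sum_{k\le n}ER_k\ge e^{-\delta/2}$. By (3.1), convexity and Theorem 1,

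$$\limsup_nh(f^n,f_0)\le1-e^{-\delta/2}\quad a.s.$$

Nicoleris and Walker (2003, Section 3.2) used the same comparison of means to obtain this bound for $\bar f^n$ from an almost sure hypothesis.

### *3.5. The almost sure central limit theorem*

**COROLLARY 2.** *If (W) holds, then every uniformly bounded sequence of symmetric statistics $U_k=U_k(X_1,\ldots,X_k)$ satisfies*

$$\sum_kw_{nk}(U_k-EU_k)\to0\quad a.s.$$

*Moreover, let $S_k$ be the partial sums of any i.i.d. sequence with mean zero and variance one. For a scheme (1.2), the limit*

$$\sum_kw_{nk}\mathbf 1\{S_k\le x\sqrt k\}\to\Phi(x)\quad a.s.$$

*holds for every $x$ if and only if (W) holds.*

PROOF. We may assume $0\le U_k\le1$. Adjoin to the sample space a point of unit $\mu$-mass at which $f_0$ vanishes, and let $f_*$ be its indicator. Put $f_k=U_kf_0+(1-U_k)f_*$ and $Z_n=\sum_kw_{nk}U_k$. Then $h(f^n,f_0)=1-\sqrt{Z_n}$.

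By (2.9), $\liminf_n(\sqrt{Z_n}-E\sqrt{Z_n})\ge0$ *a.s.* and $\operatorname{Var}\sqrt{Z_n}\to0$. Hence $\liminf_n(Z_n-EZ_n)\ge0$ *a.s.* Repeating the argument with $1-U_k$ proves the first assertion. In the second assertion, sufficiency now follows from the central limit theorem, and necessity from Lemma 5. □

Hörmann (2007) gave a nearly complete description of the admissible cumulative weights under regularity conditions. Corollary 2 gives a necessary and sufficient condition without such assumptions, and it includes moving windows.

## 4. ILLUSTRATION

In both examples $f_0=1$ on $[0,1]$ and $\mu$ is Lebesgue measure. The use of oscillating densities that can fit any finite sample follows the counterexample of Barron *et al.* (1999).

### *4.1. An inconsistent maximum likelihood estimator with a consistent average*

Let $b_i(x)$ be the $i$th binary digit of $x$. Consider the model consisting of $f_0$ and the densities $2b_i$, $i\ge1$. Almost surely, some $i$ satisfies $b_i(X_1)=\cdots=b_i(X_k)=1$, and such an $i$ has the maximal likelihood $2^k$. Every maximum likelihood estimator therefore has $h(f_k,f_0)=1-2^{-1/2}$ for all $k$.

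Let $T_k$ be the smallest maximizer and $f_k=2b_{T_k}$. For $l\ge k$, we have $T_l=T_k$ exactly when the next $l-k$ observations all have digit $T_k$ equal to one. This has probability $2^{-(l-k)}$. Since the functions $2b_i-1$ are orthonormal,

$$E\int(\bar f^n-1)^2\,d\mu=\frac1{n^2}\sum_{k,l\le n}2^{-|k-l|}\le\frac3n.$$

By Markov's inequality and Proposition 2, $\bar f^n$ is strongly consistent. Nicoleris and Walker (2003, Section 2) asserted that an average can be consistent when the estimators are not, but gave no example. In this one, even (1.1) fails: the $R_k$ are i.i.d. with mean $2^{-1/2}$.

### *4.2. Sharpness of the threshold for maximum likelihood*

For $j\ge3$, put $p_j=1/(4\log j)$. Choose $\{0,1\}$-valued functions $b_i$, $i\ge1$, and $\xi_j$, $j\ge3$, that are mutually independent under $\mu$, with means $1/2$ and $p_j2^{-j}$ respectively. By the intermediate value theorem, there is $\gamma_j>0$ with

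$$\int\exp\{\gamma_j(\xi_j-2^{-j-1})\}\,d\mu=2.$$

The model consists of $f_0$ and the densities

$$f(x;j,i)=b_i(x)\exp\{\gamma_j(\xi_j(x)-2^{-j-1})\}.$$

Put $C_{jk}=\sum_{l\le k}\xi_j(X_l)$. Almost surely, the maximum of the likelihood over $i$ is $\exp\{\gamma_j(C_{jk}-k2^{-j-1})\}$, and for each $k$ only finitely many $C_{jk}$ are non-zero. A global maximizer therefore exists *a.s.* Let $f_k$ be the first maximizer in a fixed enumeration of the model that begins with $f_0$, and put $f_k=f_0$ if there is none. This estimator is symmetric. Almost surely, it differs from $f_0$ exactly when $C_{jk}>k2^{-j-1}$ for some $j$.

Since $p_j\le1/4$, the union bound and Chebyshev's inequality give

$$P(f_k\ne f_0)\le\sum_{j\ge3}p_j\min\left(\frac k{2^j},\frac{16\cdot2^j}k\right).$$

The minima have a sum that is bounded in $k$, each of them tends to zero as $k\to\infty$, and $p_j\to0$. Hence $P(f_k\ne f_0)\to0$. Since $E(R_k-1)^2=2Eh(f_k,f_0)$, condition (1.1) holds in probability. By convexity and Theorem 1, $f^n$ is strongly consistent for every scheme satisfying (W).

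Now let $E_j$ be the event that $\xi_j(X_l)=1$ for some $l\le\lceil2^j/j\rceil$. These events are independent, and $P(E_j)\ge1-e^{-p_j/j}$. As $\sum_jp_j/j=\infty$, infinitely many of them occur *a.s.* On $E_j$ we have $f_k\ne f_0$ for all $2^j/j\le k\le2^j$.

The set $\Omega=\{x:\xi_j(x)=0\text{ for all }j\}$ has positive measure. Every model density other than $f_0$ gives it mass at most $\mu(\Omega)/2$. Thus, on $E_j$ and with $n=2^j$,

$$\|f^n-f_0\|_1\ge\frac{\mu(\Omega)}2\sum_{n/\log_2n\le k\le n}w_{nk}.$$

For the cumulative weights (1.3),

$$\log D_n-\log D_{\lfloor n/\log_2n\rfloor}\sim(\log\log n)^{1-\alpha},$$

so the sum of weights above stays bounded away from zero when $\alpha\le1$. For this weakly consistent maximum likelihood estimator, the average (1.3) is therefore strongly consistent when $\alpha>1$. When $0\le\alpha\le1$, which includes equal weights, it almost surely fails to converge to $f_0$.

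## REFERENCES

Barron, A. R. (1987). "Are Bayes rules consistent in information?", in *Open Problems in Communication and Computation*, Springer, New York, 85–91.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). "The consistency of posterior distributions in nonparametric problems", *The Annals of Statistics*, **27**, 536–561.

Berkes, I. and Csáki, E. (2001). "A universal result in almost sure central limit theory", *Stochastic Processes and their Applications*, **94**, 105–134.

Brosamler, G. A. (1988). "An almost everywhere central limit theorem", *Mathematical Proceedings of the Cambridge Philosophical Society*, **104**, 561–574.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). "Ratio covers of convex sets and optimal mixture density estimation", arXiv:2602.16142.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). "Remarks on the maximum correlation coefficient", *Bernoulli*, **7**, 343–350.

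Devroye, L. (1983). "The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates", *The Annals of Statistics*, **11**, 896–904.

Devroye, L. (1991). "Exponential inequalities in nonparametric estimation", in *Nonparametric Functional Estimation and Related Topics*, Kluwer, Dordrecht, 31–44.

Fan, J., Jiang, B. and Sun, Q. (2021). "Hoeffding's inequality for general Markov chains and its applications to statistical learning", *Journal of Machine Learning Research*, **22**(139), 1–35.

Harris, T. E. (1960). "A lower bound for the critical probability in a certain percolation process", *Proceedings of the Cambridge Philosophical Society*, **56**, 13–20.

Hoeffding, W. (1948). "A class of statistics with asymptotically normal distribution", *The Annals of Mathematical Statistics*, **19**, 293–325.

Hörmann, S. (2007). "Critical behavior in almost sure central limit theory", *Journal of Theoretical Probability*, **20**, 613–636.

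León, C. A. and Perron, F. (2004). "Optimal Hoeffding bounds for discrete reversible Markov chains", *The Annals of Applied Probability*, **14**, 958–970.

McDiarmid, C. (1989). "On the method of bounded differences", in *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Nicoleris, T. and Walker, S. G. (2003). "On Hellinger consistent density estimation", *Journal of the Korean Statistical Society*, **32**, 261–270.

Schatte, P. (1988). "On strong versions of the central limit theorem", *Mathematische Nachrichten*, **137**, 249–256.

van de Geer, S. (1993). "Hellinger-consistency of certain nonparametric maximum likelihood estimators", *The Annals of Statistics*, **21**, 14–44.

van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. (2023). "High-probability risk bounds via sequential predictors", arXiv:2308.07588.

Walker, S. G. (2003). "On sufficient conditions for Bayesian consistency", *Biometrika*, **90**, 482–488.

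Yang, Y. (2000). "Mixing strategies for density estimation", *The Annals of Statistics*, **28**, 75–87.
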